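# How cheap can bandit task selection be? A square-root law for additive tasks on log-concave backgrounds, and a background where it fails

Claude

*Autonomous unpublished manuscript*

## Abstract

Fruitet, Carpentier, Munos and Clerc select a motor task for a brain-controlled button with a bandit algorithm. With $d$ features and a budget of $N$ trials, a task whose best linear classification rate is $\Delta$ below the optimum is presented $O(d\log N/\Delta^2)$ times. We study how far this can be reduced when samples are independent, idle samples are plentiful, and each task shifts the idle distribution by an unknown vector.

If the idle distribution is log-concave and otherwise unknown, $O(\sqrt{d\log N}/\Delta^2+\log^9(dN)/\Delta^{16})$ presentations suffice with probability $1-1/N$. For large budgets, the first term is necessary at this confidence, already for a Gaussian.

We then construct, for any small $\rho$ and all large $d$, a Gaussian mixture within total variation $\rho$ of the standard Gaussian on which this saving is impossible. For $\Delta\le\rho/100$ and large budgets, every strategy that reliably favors the best task needs on average $\Omega(\rho^2d/\Delta^2)$ presentations per suboptimal task, even if it knows the mixture. The results concern numbers of trials, not computation time.

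## 1 Introduction

Calibrating a brain-controlled button involves two problems. One must choose a motor task that is easy to distinguish from rest, and one must train a classifier for it. The algorithm *UCB-classif* of Fruitet et al. [1] evaluates each task by training a classifier on it. Their Theorem 1 states that, with probability $1-1/N$, the best of $K$ tasks is presented at least

$$N-\sum_{k\text{ suboptimal}}\frac{8a\log(8NK)}{\Delta_k^2}\tag{1}$$

times. Here $a\ge5(d+1)$, and $\Delta_k$ is the gap in classification rate between task $k$ and the best task. Discarding a task thus costs as many trials as training on it.

In the protocol of [1], all tasks are compared with the same idle state, which is recorded much more often than any suboptimal task. One can therefore learn the idle distribution, or *background*, once for all tasks. We ask whether a task can then be discarded long before it could be learned. We consider *additive* tasks, which add an unknown fixed vector to the background features.

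Savings of this kind are known under strong symmetry. The distance between two means can be estimated from about $\sqrt d$ samples (see [2]), and for a Gaussian background it determines the classification rate. Kong and Valiant [3] estimate the best linear classification error from $O(\sqrt d)$ samples in the isotropic Gaussian logistic model. Linear separability can be tested at a similar cost under Gaussian [4] and rotation-invariant [5] distributions. For a general background, however, the rate also depends on the direction of the shift, and in general $\sqrt d$ samples are too few to estimate that direction.

On the negative side, $\Omega(d)$ samples are needed to estimate regression error under an arbitrary unknown covariance [3], and to test halfspaces under an unknown distribution [6]. Neither result covers a known background with only a shift unknown.

**Contributions** For additive tasks, we show that the shape of the background can change the cost of selection from $\sqrt d$ to $d$.

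- For every log-concave background, we replace the numerator $d\log N$ of (1) by its square root, up to an additional term $\log^9(dN)/\Delta_k^{16}$ (Theorem 1). No symmetry or independence between features is assumed. The main tool is a comparison inequality for marginals of log-concave measures. A standard Gaussian argument shows that the square root cannot be improved (Theorem 2).
- We construct a known background, Gaussian except for rare artifacts, on which order $d/\Delta^2$ presentations per task are necessary for large $d$, small $\Delta$ and large budgets (Theorem 3). Without a shape assumption, the dependence of (1) on $d$ and $\Delta$ is therefore optimal even for additive tasks and unlimited idle data.

Section 2 describes the model. Section 3 gives the algorithm and its guarantee. Section 4 presents the lower bounds. All proofs are in the Supplementary Material that follows the references.

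## 2 Model and protocol

### 2.1 Tasks and idle samples

An idle sample is a vector $Z\in\mathbb R^d$ with law $P_0$. A presentation of task $k\in\{1,\dots,K\}$ returns $\mu_k+Z$, with a fresh $Z\sim P_0$ and an unknown $\mu_k\in\mathbb R^d$. All samples are independent. This is an idealization: it describes log-power features when a task multiplies each band power by a fixed factor.

A strategy makes $N\ge2$ presentations, chosen adaptively, and $T_k$ is the number given to task $k$. Idle samples are not charged to this budget. Our upper bound states how many it uses, and our lower bounds allow the strategy to know $P_0$.

A law is *log-concave* if it has a density $e^{-V}$ with $V:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ convex. It is *isotropic* if it has mean zero and identity covariance. The letter $C$ denotes universal constants, which may change between occurrences.

### 2.2 Evaluation of performances

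We use affine linear classifiers and weight the two classes equally. Let $F_u$ be the distribution function of $u\cdot Z$, for $Z\sim P$. The best classification rate for a shift $\mu$ is

$$r_P(\mu)=\frac{1+a_P(\mu)}2,\qquad a_P(\mu)=\sup_{|u|=1,\ t\in\mathbb R}\big[F_u(t)-F_u(t-u\cdot\mu)\big].\tag{2}$$

It is unchanged by an invertible affine transformation of the features.

Write $r_k^*=r_{P_0}(\mu_k)$. We assume that the best task is unique, and denote its rate by $r^*$ and its number of presentations by $T^*$. The *gaps* are $\Delta_k=r^*-r_k^*$ for the other tasks.

A strategy is *$(\Delta,\delta)$-reliable for $P_0$* if $\mathbb P(T^*>N/2)\ge1-\delta$ for all shifts whose gaps are at least $\Delta$. A guarantee such as (1) implies $(\Delta,1/N)$-reliability as soon as its sum, at gaps $\Delta$, is less than $N/2$.

## 3 A bandit algorithm for log-concave backgrounds

### 3.1 Evaluating a task without training on it

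Throughout, $L=\log(e/\delta)$ and $\Lambda=\log(ed/(\varepsilon\delta))$. A random vector $W$ has *Poincaré constant* at most $\beta$ if $\operatorname{Var}f(W)\le\beta\,\mathbb E|\nabla f(W)|^2$ for all locally Lipschitz $f$.

The mean of $\sqrt d$ task samples has a large Euclidean error. The next result provides a seminorm in which this error is small, and which still controls the marginals appearing in (2).

**Proposition 1** *Let $P$ be isotropic and log-concave, and let $0<\varepsilon\le1/10$. There is a seminorm $\|\cdot\|_\star$, depending only on $P$ and $\varepsilon$, with the following properties.*

*(a) For all unit vectors $u,u'$,*
$$\sup_t|F_u(t)-F_{u'}(t)|\le C\big(\varepsilon+\|u-u'\|_\star\big).$$

*(b) If $W$ has the same law as $-W$ and has Poincaré constant at most $\beta$, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|W\|_\star\le C\sqrt\beta\,\varepsilon^{-6}\Lambda^4.$$

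The central limit theorem for convex sets [7, 8] describes typical directions, and [9] treats every direction under coordinate symmetries. Both compare a marginal with a Gaussian. Here we must compare two marginals that may both be far from Gaussian, because the supremum in (2) can select exceptional directions.

The proof, in Appendix A, uses Stein's exchangeable pairs [10] and the Markov chain analyzed in [11]. It borrows Chatterjee's idea of bounding a Stein kernel by a second Poincaré inequality [12] (see also [13]). It also uses third-moment estimates of the kind found in stochastic localization [14].

The estimator has three steps.

1. Draw $T_0$ idle samples. Choose a log-concave law $\hat P$ that agrees with their empirical law to within $\varepsilon/2$ on every halfspace. Change coordinates so that $\hat P$ is isotropic, and let $\|\cdot\|_\star$ be its seminorm.
2. Present the task $2n$ times, and subtract a fresh idle sample from each observation. Let $D'$ and $D''$ be the means of the first and last $n$ differences.
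3. Return $r_{\hat P}(\nu)$, where $\nu$ is any vector satisfying
$$\big||\nu|^2-D'\cdot D''\big|<\varepsilon^2(1+\varepsilon|\nu|),\qquad\|\nu-D'\|_\star<\varepsilon^2.\tag{3}$$

The choices can be made measurable by searching fixed countable dense families. If a choice is impossible, the estimator returns $1/2$.

**Proposition 2** *Let $P_0$ be log-concave, let the task be additive with shift $\mu$, and let $0<\varepsilon\le1/10$. If*
$$T_0\ge C\frac{d+L}{\varepsilon^2},\qquad n\ge C\Big(\frac{\sqrt{dL}}{\varepsilon^2}+\frac{\Lambda^9}{\varepsilon^{16}}\Big),$$
*then the output is within $C\varepsilon$ of $r_{P_0}(\mu)$ with probability at least $1-\delta$.*

The vector $\nu$ may be far from $\mu$. In that case, the reflection in the hyperplane orthogonal to $\mu-\nu$ nearly exchanges the two vectors and nearly preserves every marginal. Their classification rates are therefore close.

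### 3.2 The elimination algorithm

After rescaling $\varepsilon$, we can estimate a rate to within $\varepsilon\le1/2$, with probability $1-\delta$, from

$$n(\varepsilon,\delta)=\Big\lceil C\min\Big\{\frac{\sqrt{dL}}{\varepsilon^2}+\frac{\Lambda^9}{\varepsilon^{16}},\ \frac{d+L}{\varepsilon^2}\Big\}\Big\rceil$$

presentations. When the second expression is smaller, we simply use the best empirical classification rate. Table 1 inserts this estimator into the elimination scheme of [15].

> **Parameters:** $N$, $d$. All tasks are initially active.
>
> **for** $j=1,2,\dots$, while several tasks are active, **do**
>
> - Set $\varepsilon_j=2^{-j}$, and draw one idle batch (Step 1) shared by all tasks.
> - Present each active task $n(\varepsilon_j,N^{-2})$ times and compute its estimate $\hat r_k$.
> - Discard every task with $\hat r_k<\max_{l\text{ active}}\hat r_l-2\varepsilon_j$.
>
> **end for**
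>
> Keep presenting the remaining task. Stop whenever the budget is exhausted.

Table 1: Pseudo-code of the elimination algorithm.

**Theorem 1** *Suppose that $P_0$ is log-concave and the tasks are additive. With probability at least $1-1/N$, the algorithm of Table 1 satisfies*

$$T^*\ge N-C\sum_{k\text{ suboptimal}}\min\Big\{\frac{\sqrt{d\log N}}{\Delta_k^2}+\frac{\log^9(dN)}{\Delta_k^{16}},\ \frac{d+\log N}{\Delta_k^2}\Big\}.$$

*On the same event it uses at most one idle sample per presentation, plus $C(d+\log N)/\min_k\Delta_k^2$ idle samples in total.*

Proposition 2 and this Theorem are proved in Appendix B.

### 3.3 Discussion on variants

**Selecting and then training:** Suppose that the aim is a task and a classifier with rate at least $r^*-\varepsilon$. Under the assumptions of Theorem 1, estimate every rate to within $\varepsilon/4$, and then minimize the empirical error on the winner. This succeeds with probability $1-\delta$ using

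$$O\Big(\frac{d+\log(eK/\delta)}{\varepsilon^2}+K\,n\big(\varepsilon/4,\ \delta/(2K)\big)\Big)$$

samples, idle samples included. For fixed $\varepsilon$ and $\delta$, one can thus screen $\sqrt{d/\log d}$ tasks with $O(d)$ samples, the order needed to train one classifier.

**Keeping UCB-classif:** A sharper analysis of the original algorithm would not give Theorem 1. Its index is $\hat r_k+\sqrt{a\log N/T_k}$. This is at least $2$ when $T_k\le(a\log N)/4$, and less than $2$ when $T_k>a\log N$. With $a\ge5(d+1)$ and $N>K(a\log N+1)$, every task is therefore presented $\Omega(d\log N)$ times.

**Dropping additivity:** A Gaussian background alone is not enough. For small $\theta$ and a unit vector $u$, a task with law $\mathcal N(0,I+\theta uu^\top)$ has rate $1/2+\Theta(\theta)$ against $\mathcal N(0,I)$. When $u$ is unknown, detecting it is known to require order $d/\theta^2$ samples [16].

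## 4 Lower bounds

### 4.1 The square root cannot be improved

**Theorem 2** *Let $P_0=\mathcal N(0,I_d)$, $K\ge2$, $N\ge5$ and $0<\Delta\le1/8$. Consider an instance with $r_1^*=1/2+\Delta$ and $\mu_2=\dots=\mu_K=0$. Every strategy that is $(\Delta,1/N)$-reliable for $P_0$ satisfies, for each $k\ge2$,*

$$\mathbb P\Big(T_k>\min\Big\{\frac N2,\ \frac{\sqrt{d\log(N/4)}}{169\,\Delta^2}\Big\}\Big)>\frac12.$$

The proof, in Appendix C, is a standard combination of Ingster's mixture method [17] and the change of measure of Lai and Robbins [18]. Its role is to calibrate Theorem 1. The two bounds per task agree up to a constant factor when $d\ge\Delta^{-28}\log^{18}(dN)$ and the budget is large enough for Theorem 1 to give $T^*>N/2$.

### 4.2 Rare artifacts restore the linear cost

**Theorem 3** *There is a universal $\rho_0>0$ with the following property. For every $\rho\in(0,\rho_0]$ and $d\ge d_0(\rho)$, there is a finite mixture $P_0$ of centered Gaussians on $\mathbb R^d$, giving weight $1-\rho$ to $\mathcal N(0,I_d)$, such that the following holds.*

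*For all $K,N\ge2$, all $0<\Delta\le\rho/100$, and every strategy that is $(\Delta,1/4)$-reliable for $P_0$, there is an additive instance with all gaps at least $\Delta$ on which*

$$\mathbb E[N-T^*]\ge\frac{K-1}2\min\Big\{\frac N2,\ 10^{-6}\,\frac{\rho^2d}{\Delta^2}\Big\}.$$

The features are divided into $p$ signal channels and $m$ reference channels. For suitable $a_1,\dots,a_p\in\mathbb R^m$ and a large $R$, the background is

$$P_0=(1-\rho)\,\mathcal N(0,I)+\frac\rho p\sum_{j=1}^p\mathcal N(0,I+R^2v_jv_j^\top),\qquad v_j=(e_j,-a_j).\tag{4}$$

A classifier with weights $(w,y)$ cancels the $j$-th artifact when $w_j=a_j\cdot y$. Artifacts are rare, so a good classifier must keep $w$ nearly parallel to the shift. It can then tune $y$ to cancel as many artifacts as possible.

For a Gaussian random shift, fewer than a quarter of the artifacts can be cancelled, even approximately. For a shift proportional to $(\pm a_j\cdot y)_{j\le p}$, with random signs and a hidden $y$, about half can be. Distinguishing these two kinds of shift is a noisy phase retrieval problem, which we handle by a second-moment computation in the manner of [19]. The proof is in Appendix D.

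## 5 Conclusion

For additive tasks with plentiful idle data, at a fixed small gap and fixed confidence, the worst-case cost of discarding a task is of order $\sqrt d$ over log-concave backgrounds. It is of order $d$ over arbitrary backgrounds, even known ones.

These are high-dimensional statements. The exponent $16$ and the constants are not optimized, and the bounds predict no gain for the twelve features used in [1]. We do not claim that the estimator is computationally efficient. Finding an efficient version, and the optimal rate for log-concave backgrounds at very small gaps, are left open.

## References

[1] J. Fruitet, A. Carpentier, R. Munos, and M. Clerc. Bandit algorithms boost motor-task selection for brain computer interfaces. *NIPS*, 2012.

[2] Z. Bai and H. Saranadasa. Effect of high dimension: by an example of a two sample problem. *Statistica Sinica*, 1996.

[3] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018. arXiv:1805.01626.

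[4] M.-F. Balcan, E. Blais, A. Blum, and L. Yang. Active property testing. *FOCS*, 2012.

[5] N. Harms. Testing halfspaces over rotation-invariant distributions. *SODA*, 2019.

[6] X. Chen, R. Ferreira Pinto Jr., N. Harms, S. Patel, and R. A. Servedio. Distribution-free halfspace testing with samples. arXiv:2608.11346, 2026.

[7] B. Klartag. A central limit theorem for convex sets. *Inventiones Mathematicae*, 2007.

[8] B. Klartag. Revisiting the Bobkov-Chistyakov-Götze theorem on approximately Gaussian marginals. arXiv:2610.16740, 2026.

[9] B. Klartag. A Berry-Esseen type inequality for convex bodies with an unconditional basis. *Probability Theory and Related Fields*, 2009.

[10] C. Stein. *Approximate Computation of Expectations*. IMS, 1986.

[11] Y. Chen, S. Chewi, A. Salim, and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

[12] S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields*, 2009.

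[13] T. Courtade, M. Fathi, and A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Annales de l'IHP, Probabilités et Statistiques*, 2019.

[14] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

[15] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

[16] T. Cai, Z. Ma, and Y. Wu. Optimal estimation and rank detection for sparse spiked covariance matrices. *Probability Theory and Related Fields*, 2015.

[17] Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[18] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

[19] M. Mondelli and A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *Foundations of Computational Mathematics*, 2019.

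[20] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

[21] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[22] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[23] M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 1994.

[24] R. Aoun, M. Banna, and P. Youssef. Matrix Poincaré inequalities and concentration. *Advances in Mathematics*, 2020.

[25] D. Huang and J. Tropp. From Poincaré inequalities to nonlinear matrix concentration. *Bernoulli*, 2021.

# Supplementary Material

We use the following published facts.

- **(F1)** A log-concave law on $\mathbb R^d$ with covariance $\Sigma$ has Poincaré constant at most $\kappa\|\Sigma\|_{\rm op}$, where $\kappa=C\log(ed)\ge1$ [20].
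- **(F2)** A density proportional to a log-concave function times $e^{-|z-y|^2/(2\sigma^2)}$ has Poincaré constant at most $\sigma^2$ (Brascamp–Lieb). Poincaré constants are subadditive under independent sums. With Poincaré constant $\beta$, a $1$-Lipschitz function exceeds its mean by more than $CL\sqrt\beta$ with probability at most $\delta$ [21].
- **(F3)** Marginals and convolutions of log-concave laws are log-concave. A real log-concave variable $X$ with standard deviation $s$ has density at most $1/s$, and $\mathbb P(|X-\mathbb EX|>ts)\le e^{1-t}$ [22].
- **(F4)** With probability $1-\delta$, the empirical law of $n$ independent samples from any law on $\mathbb R^d$ is within $C\sqrt{(d+L)/n}$ of that law on every halfspace [23].

## A Proof of Proposition 1

Let $Z\sim P$, and set

$$\eta=\varepsilon^4,\qquad\sigma=\frac\eta{\sqrt\kappa},\qquad\gamma=\frac{\sigma^2}{2\kappa},\qquad J=\lceil\gamma^{-1}\log(1/\eta)\rceil.$$

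Let $Y=Z+\sigma G$, where $G$ is an independent standard Gaussian vector. Its Poincaré constant is at most $\kappa+\sigma^2\le2\kappa$.

Write $\mathbb E_y$, $\operatorname{Var}_y$ and $\operatorname{Cov}_y$ for the law of $Z$ given $Y=y$. A bar denotes centering under this law. By (F2), this law has Poincaré constant at most $\sigma^2$. Differentiating its density gives, for Lipschitz $f$ and $g$,

$$\nabla_y\mathbb E_yf=\sigma^{-2}\mathbb E_y[\bar f\bar Z],\qquad\nabla_y\operatorname{Cov}_y(f,g)=\sigma^{-2}\mathbb E_y[\bar f\bar g\bar Z].\tag{5}$$

### A.1 A Markov operator

Define $Qf(z)=\mathbb E[\mathbb E_{z+\sigma G}f]$. It is self-adjoint on $L^2(P)$, satisfies $0\preceq Q\preceq I$, and

$$\mathbb E[f\,(I-Q)g]=\mathbb E\operatorname{Cov}_Y(f,g).\tag{6}$$

*On functions of mean zero, $Q$ has norm at most $1-\gamma$.* For bounded $h$, put $\tilde h(z)=\mathbb Eh(z+\sigma G)$. Then $\nabla\tilde h(z)=\sigma^{-1}\mathbb E[h(z+\sigma G)G]$. Bessel's inequality gives $|\nabla\tilde h(z)|^2\le\sigma^{-2}\operatorname{Var}(h(Y)\mid Z=z)$. By (F1),

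$$\operatorname{Var}\tilde h(Z)\le\kappa\sigma^{-2}\big(\operatorname{Var}h(Y)-\operatorname{Var}\tilde h(Z)\big).$$

Hence $\operatorname{Var}\tilde h(Z)\le(1-\gamma)\operatorname{Var}h(Y)$, and this extends to $L^2$ by density. The claim follows because $Q$ is the map $h\mapsto\tilde h$ composed with its adjoint.

*If $f:\mathbb R^d\to\mathbb R^d$ is $\ell$-Lipschitz, so is $Qf$.* The conditional Poincaré inequality gives $\operatorname{Cov}_y(f)\preceq\sigma^2\ell^2I$ and $\operatorname{Cov}_y(Z)\preceq\sigma^2I$. By (5) and Cauchy–Schwarz, $y\mapsto\mathbb E_yf$ is $\ell$-Lipschitz. Gaussian averaging preserves this.

Let $\mathrm{id}$ be the identity map of $\mathbb R^d$, and put $\psi=\sum_{j<J}Q^j\mathrm{id}$. Then $\psi$ is $J$-Lipschitz and $(I-Q)\psi=\mathrm{id}-Q^J\mathrm{id}$. For every $v$,

$$\|v\cdot Q^J\mathrm{id}\|_{L^2}\le\eta|v|,\qquad\mathbb E\operatorname{Var}_Y(v\cdot\psi)\le|v|^2/\gamma.\tag{7}$$

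The second inequality follows from (6), since $\|v\cdot\psi\|_{L^2}\le|v|/\gamma$ and $\|(I-Q)(v\cdot\psi)\|_{L^2}\le|v|$.

### A.2 The seminorm

Define

$$\tau(y)=\mathbb E_y[\bar\psi\bar Z^\top],\qquad H_y(v)=\sigma^{-2}\mathbb E_y[(v\cdot\bar\psi)\bar Z\bar Z^\top],$$

$$\|v\|_0=\big(\mathbb E\|H_Y(v)\|_{\rm op}^2\big)^{1/2},\qquad\|v\|_\star=\varepsilon^{-2}\sqrt\kappa\,\|v\|_0.$$

The matrix $H_y(v)$ is symmetric and linear in $v$. We claim that, for every $y$,

$$\sum_{i=1}^dH_y(e_i)^2\preceq s^2I,\qquad s:=2J\sigma\le8\kappa^{3/2}\eta^{-1}\log(1/\eta).\tag{8}$$

Let $B$ be a matrix with Hilbert–Schmidt norm $1$. As a function of $Z$, the quantity $\bar\psi^\top B\bar Z$ has gradient $(D\psi)^\top B\bar Z+B^\top\bar\psi$. Thus

$$\operatorname{Var}_y(\bar\psi^\top B\bar Z)\le\sigma^2\big(2J^2\,\mathbb E_y|B\bar Z|^2+2\,\mathbb E_y|B^\top\bar\psi|^2\big)\le4J^2\sigma^4.$$

For a unit vector $u$, it follows that

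$$\Big(\sum_i|H_y(e_i)u|^2\Big)^{1/2}=\sup_B\sigma^{-2}\operatorname{Cov}_y(\bar\psi^\top B\bar Z,\ u\cdot Z)\le2J\sigma.$$

This proves (8). In particular $\|v\|_0\le s|v|$, so $\|\cdot\|_\star$ is a finite seminorm.

### A.3 Proof of (a)

We first prove an approximate Gaussian integration by parts. Let $|u|\le1$, and let $\varphi$ be a $C^2$ function with $|\varphi'|\le M_1$ and $|\varphi''|\le M_2$. Then, for every $v$,

$$\big|\mathbb E[(v\cdot Z)\varphi(u\cdot Z)]-(u\cdot v)\,\mathbb E\varphi'(u\cdot Z)\big|\le\sqrt{2\kappa}\,M_1\|v\|_0+3\eta|v|(M_1+M_2).\tag{9}$$

We pass from the first expectation to the second in four steps.

1. By (6), (7) and $\operatorname{Var}\varphi(u\cdot Z)\le M_1^2$, the first expectation is within $\eta|v|M_1$ of $\mathbb E\operatorname{Cov}_Y(v\cdot\psi,\varphi(u\cdot Z))$.

2. Put $m_Y=\mathbb E_Y[u\cdot Z]$. Taylor's formula gives $\varphi(u\cdot Z)=\varphi(m_Y)+\varphi'(m_Y)\,u\cdot\bar Z+\mathcal R$, with $|\mathcal R|\le M_2(u\cdot\bar Z)^2/2$. The conditional Poincaré inequality applied to $(u\cdot\bar Z)^2$ gives $\mathbb E_y(u\cdot\bar Z)^4\le5\sigma^4$. By (7) and Cauchy–Schwarz, the contribution of $\mathcal R$ is at most
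$$\tfrac{\sqrt5}2\,\gamma^{-1/2}\sigma^2|v|M_2\le2\eta|v|M_2.$$
The remaining term is $\mathbb E[\varphi'(m_Y)\,v^\top\tau(Y)u]$.

3. By (5), the gradient of $y\mapsto v^\top\tau(y)u$ is $H_y(v)u$. The Poincaré inequality for $Y$ gives $\operatorname{Var}(v^\top\tau(Y)u)\le2\kappa\|v\|_0^2$. So the remaining term is within $\sqrt{2\kappa}M_1\|v\|_0$ of $\mathbb E\varphi'(m_Y)\cdot\mathbb E[v^\top\tau(Y)u]$.

4. By (6) and (7), $|\mathbb E[v^\top\tau(Y)u]-u\cdot v|\le\eta|v|$. Also $|\mathbb E\varphi'(m_Y)-\mathbb E\varphi'(u\cdot Z)|\le\sigma M_2\le\eta M_2$.

Adding these errors proves (9).

Now let $u,u'$ be unit vectors, and put $v=u'-u$. Fix $t_0\in\mathbb R$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ below $t_0$ and $0$ above $t_0+\varepsilon$, with $|\chi^{(i)}|\le C\varepsilon^{-i}$ for $i\le3$. With $g$ an independent standard normal variable and $t\in[0,1]$, put

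$$u_t=u+tv,\qquad X_t=u_t\cdot Z+\sqrt{1-|u_t|^2}\,g.$$

The heat equation gives

$$\frac d{dt}\mathbb E\chi(X_t)=\mathbb E[(v\cdot Z)\chi'(X_t)]-(u_t\cdot v)\,\mathbb E\chi''(X_t).$$

Condition on $g$ and apply (9) to the corresponding translate of $\chi'$. Since $|v|\le2$ and $\eta=\varepsilon^4$, the derivative is at most $C(\|v\|_\star+\varepsilon)$ in absolute value. By (F3), $\mathbb E\chi(X_0)$ and $\mathbb E\chi(X_1)$ are within $\varepsilon$ of $F_u(t_0)$ and $F_{u'}(t_0)$ respectively. This proves (a).

### A.4 Proof of (b)

We use the matrix Poincaré method of [24, 25], and include the short argument. Fix $y$, and put $H_i=H_y(e_i)$ and $A=\sum_iW_iH_i$. Let $p$ be an odd positive integer. By symmetry, $\mathbb EA^p=0$. The Poincaré inequality for each entry of $A^p$ therefore gives

$$\mathbb E\operatorname{tr}A^{2p}\le\beta\sum_i\mathbb E\|\partial_iA^p\|_{\rm HS}^2.$$

In an eigenbasis of $A$, with eigenvalues $\lambda_k$, the $(k,l)$ entry of $\partial_iA^p$ is $(H_i)_{kl}$ times $p\int_0^1(t\lambda_k+(1-t)\lambda_l)^{p-1}dt$. By Jensen's inequality and convexity, the square of this factor is at most $p^2(\lambda_k^{2p-2}+\lambda_l^{2p-2})/2$. Using (8) and Hölder's inequality,

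$$\mathbb E\operatorname{tr}A^{2p}\le\beta p^2s^2\,\mathbb E\operatorname{tr}A^{2p-2}\le\beta p^2s^2d^{1/p}\big(\mathbb E\operatorname{tr}A^{2p}\big)^{1-1/p}.$$

All moments are finite by (F2), so $\mathbb E\|H_y(W)\|_{\rm op}^{2p}\le d(\beta p^2s^2)^p$. Integrating in $y$ and applying Jensen's inequality gives the same bound for $\mathbb E\|W\|_0^{2p}$. Hence

$$\mathbb P\big(\|W\|_0>e\,ps\sqrt\beta\big)\le de^{-2p}.$$

Choose an odd $p\le C\Lambda$ for which the right side is at most $\delta$. Since $\varepsilon^{-2}\sqrt\kappa\,s\le C\varepsilon^{-6}\Lambda^3$, this proves (b). ∎

## B Proofs of Proposition 2 and Theorem 1

### B.1 The true shift satisfies (3)

By (F4), with probability at least $1-\delta/2$ the empirical idle law is within $\varepsilon/4$ of $P_0$ on all halfspaces. Then $\hat P$ exists and is within $\varepsilon$ of $P_0$ on all halfspaces. In particular,

$$|r_{\hat P}(\mu)-r_{P_0}(\mu)|\le\varepsilon.\tag{10}$$

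Condition on such an idle batch, and work in the coordinates where $\hat P$ is isotropic. For a unit vector $u$, Chebyshev's inequality gives $\hat P(|u\cdot z|\le2)\ge3/4$. Hence $P_0(|u\cdot z|\le2)\ge1/2$. By (F3), $u\cdot Z$ has standard deviation at most $8$ under $P_0$.

Each difference in Step 2 is therefore $\mu$ plus a symmetric log-concave vector with covariance at most $128I$. The errors $W'=D'-\mu$ and $W''=D''-\mu$ are independent and symmetric. By (F1) and (F2), their Poincaré constants are at most $128\kappa/n$.

By (F3) and Bernstein's inequality, for a fixed $x$ and $n\ge L$ we have $|x\cdot W'|\le C|x|\sqrt{L/n}$ with probability at least $1-\delta/10$. The same holds for $W''$. By (F2), with probability at least $1-\delta/10$,

$$|W''|\le C\sqrt{d/n}+CL\sqrt{\kappa/n}.$$

Apply the first bound to $\mu\cdot W'$, to $\mu\cdot W''$, and, conditionally on $W''$, to $W''\cdot W'$. Apply Proposition 1(b) to $W'$ with confidence $1-\delta/10$. With probability at least $1-\delta/2$,

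$$\big|D'\cdot D''-|\mu|^2\big|\le C\Big(|\mu|\sqrt{\frac Ln}+\frac{\sqrt{dL}+L^{3/2}\sqrt\kappa}n\Big),\qquad\|W'\|_\star\le\frac{C\Lambda^{9/2}}{\varepsilon^6\sqrt n}.$$

For the stated $n$, these inequalities show that $\mu$ satisfies (3).

### B.2 All solutions of (3) have nearly the same rate

Write $a=a_{\hat P}$. By (F3) and (2), $a$ is $1$-Lipschitz. If $\mu$ and $\nu$ both satisfy (3), then

$$\big||\mu|^2-|\nu|^2\big|\le2\varepsilon^2+\varepsilon^3(|\mu|+|\nu|),\qquad\|\mu-\nu\|_\star\le2\varepsilon^2.$$

Chebyshev's inequality gives $a(x)\ge1-4/|x|^2$. If both lengths are at least $1/\varepsilon$, both values lie in $[1-4\varepsilon^2,1]$ and we are done.

Otherwise, the larger length $\ell$ satisfies $\ell^2\le\varepsilon^{-2}+3\varepsilon^2+\varepsilon^3\ell$, so $\ell\le2/\varepsilon$. Consequently $\big||\mu|^2-|\nu|^2\big|\le5\varepsilon^2$.

If $|\mu-\nu|\le\varepsilon$, the Lipschitz property suffices. If not, put

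$$\omega=\frac{\mu-\nu}{|\mu-\nu|},\qquad U=I-2\omega\omega^\top.$$

Then $\|\omega\|_\star\le2\varepsilon$, and

$$U\mu=\nu-\frac{|\mu|^2-|\nu|^2}{|\mu-\nu|}\,\omega,$$

so $|U\mu-\nu|\le5\varepsilon$. For every unit vector $u$, we have $Uu\cdot U\mu=u\cdot\mu$ and $\|u-Uu\|_\star\le4\varepsilon$. Proposition 1(a) gives $\sup_t|F_u(t)-F_{Uu}(t)|\le C\varepsilon$. Since $U$ is a bijection of the sphere, (2) gives $|a(U\mu)-a(\mu)|\le C\varepsilon$.

Thus $|a(\nu)-a(\mu)|\le C\varepsilon$ in all cases. Together with (10), this proves Proposition 2. ∎

### B.3 Proof of Theorem 1

At most $N$ estimates are completed. Conditionally on the earlier phases, each fails to be $\varepsilon_j$-accurate with probability at most $N^{-2}$, by Proposition 2 or (F4). All are therefore accurate with probability at least $1-1/N$.

On this event the best task is never discarded. Task $k$ is not presented after the first phase $j$ with $4\varepsilon_j<\Delta_k$, and this phase has $\varepsilon_j\ge\Delta_k/8$. Before rounding, $n(\varepsilon,N^{-2})$ at least quadruples when $\varepsilon$ is halved. Summing over phases gives $T_k\le C\,n(\Delta_k/8,N^{-2})$.

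If $\Delta_k\ge1/N$, then $\Lambda\le C\log(dN)$, which gives the claimed term. If $\Delta_k<1/N$, the claimed term exceeds $N$. The sizes of the shared idle batches also grow geometrically, which gives the bound on idle samples. ∎

## C Proof of Theorem 2

Generate an infinite stream of samples for each task in advance. The event $\{T_k\le n\}$ depends on the stream of task $k$ only through its first $n$ samples. We use this observation here and in Appendix D.

Let $n$ be the integer part of the threshold in the Theorem, and let $\mathbb P_0$ be the law of the experiment on the stated instance. For a standard Gaussian background, $r(\mu)=\Phi(|\mu|/2)$, where $\Phi$ is the normal distribution function. Choose $\theta$ with $\Phi(\theta/2)=1/2+2\Delta$. Since $\Delta\le1/8$, the normal density exceeds $0.31$ on $[0,\theta/2]$. Hence $\theta\le13\Delta$.

Let $\mathbb P_1$ be the law obtained by drawing $\mu_k$ uniformly from $\{\pm\theta/\sqrt d\}^d$ instead. Task $k$ is then best, and all gaps are at least $\Delta$. Reliability gives $\mathbb P_1(T_k\le n)\le1/N$.

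Put $b^2=n\theta^2/d$, and let $g$ be standard normal. Using $\log\cosh x\ge x^2/2-x^4/12$, the divergence between the laws of the first $n$ samples of task $k$ satisfies

$$\mathrm{KL}(\mathbb P_0^{(n)}\,\|\,\mathbb P_1^{(n)})=d\Big(\frac{b^2}2-\mathbb E\log\cosh(bg)\Big)\le\frac{db^4}4=\frac{n^2\theta^4}{4d}\le\frac14\log\frac N4.$$

If $\mathbb P_0(T_k\le n)\ge1/2$, data processing would bound this divergence from below by $\frac12\log N-\log2=\frac12\log(N/4)$. This is a contradiction. ∎

## D Proof of Theorem 3

Set

$$b=10^{-6},\quad\rho_0=\frac{b^2}{32},\quad\alpha=\frac\rho{100},\quad m=\lfloor d/9\rfloor,\quad p=d-m,\quad R=\frac{80\sqrt p}b.$$

For large $d$ we have $8m\le p\le9m$ and $1/\sqrt p\le\alpha$. Let $A$ be the matrix with rows $a_1,\dots,a_p$, and define $P_0$ by (4). For $\theta\in(0,1]$ and $x\in\mathbb R^p$, put

$$\hat x=x/\sqrt p,\qquad\mu_x=\theta(\hat x,0).$$

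Call $x$ *generic* if $\big||\hat x|-1\big|\le\alpha$ and

$$\sum_{j\in S}(\hat x_j-a_j\cdot y)^2\ge b^2\quad\text{for all }y\in\mathbb R^m\text{ and all }S\subseteq\{1,\dots,p\}\text{ with }|S|\ge p/4.$$

Call $x$ *planted* if $\big||\hat x|-1\big|\le\alpha$ and some unit vector $y$ satisfies $x_j=a_j\cdot y$ for at least $0.49p$ indices $j$.

### D.1 The two kinds of shift have different rates

Let $q(s)=2\Phi(s/2)-1$. It is increasing and concave on $[0,\infty)$, and $q'(0)/2\le q'\le q'(0)$ on $[0,2]$. For $s\in[0,2]$ and $t\in[0,1]$, it follows that

$$t\,q(s)\le q(ts)\le\min\{2t,\ (1+t)/2\}\,q(s).\tag{11}$$

Among intervals of a given length, the centered one has the largest probability under every centered normal law. Therefore $a_{P_0}(\mu_x)$ is the supremum, over unit vectors $(w,y)$ with $s:=w\cdot\hat x\ge0$, of

$$(1-\rho)\,q(\theta s)+\frac\rho p\sum_{j=1}^pq\Big(\frac{\theta s}{\sqrt{1+R^2(w_j-a_j\cdot y)^2}}\Big).\tag{12}$$

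*Planted shifts.* Take the unit vector proportional to $(x,y)$, with $y$ as in the definition. Then

$$s=\frac{|x|^2}{\sqrt p\sqrt{|x|^2+1}}\ge\frac{|x|-1}{\sqrt p}\ge1-2\alpha.$$

At least $0.49p$ of the denominators in (12) equal $1$. By (11),

$$a_{P_0}(\mu_x)\ge(1-0.51\rho)(1-2\alpha)\,q(\theta)\ge(1-0.53\rho)\,q(\theta).\tag{13}$$

*Generic shifts.* Fix a unit vector $(w,y)$ with $s\ge0$, and note that $s\le1+\alpha$. Let $S=\{j:|w_j-a_j\cdot y|\le40/R\}$.

Suppose first that $|S|<p/4$. By (11), each summand with $j\notin S$ is at most $q(\theta s)/20$. So (12) is at most

$$(1-0.7\rho)\,q(\theta s)\le(1-0.7\rho)(1+\alpha)\,q(\theta).$$

Suppose instead that $|S|\ge p/4$. Restricted to $S$, the vector $w-Ay$ has length at most $40\sqrt p/R=b/2$, whereas $\hat x-Ay$ has length at least $b$. Thus $|\hat x-w|\ge b/2$, and

$$2s=|\hat x|^2+|w|^2-|\hat x-w|^2\le2+3\alpha-\frac{b^2}4\le2-\frac{b^2}8.$$

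By (11), the expression (12) is then at most $q(\theta s)\le(1-b^2/32)\,q(\theta)\le(1-\rho)\,q(\theta)$.

In both cases,

$$a_{P_0}(\mu_x)\le(1-0.69\rho)\,q(\theta).\tag{14}$$

### D.2 The two kinds of shift are hard to distinguish

Draw $A$ with independent standard normal entries, and consider two ways of drawing $x$.

- Under $\mathbb Q_0$, $x\sim\mathcal N(0,I_p)$ is independent of $A$.
- Under $\mathbb Q_1$, $y$ is uniform on $\{\pm1/\sqrt m\}^m$ and $x_j=\zeta_j\,a_j\cdot y$, with independent uniform signs $\zeta_j$.

In both cases the marginal law of $x$ is $\mathcal N(0,I_p)$. By the law of large numbers, $|\hat x|\to1$ in probability, and under $\mathbb Q_1$ the vector $x$ is planted with probability $1-o(1)$ as $d\to\infty$.

Under $\mathbb Q_0$, fix $A$ and a set $S$ with $|S|\ge p/4$. The variable $V=\min_y\sum_{j\in S}(x_j-a_j\cdot y)^2$ is chi-square with at least $|S|-m\ge p/8$ degrees of freedom. Hence

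$$\mathbb P(V\le b^2p)\le e^p\,\mathbb Ee^{-V/b^2}\le\big(e\,(b^2/2)^{1/16}\big)^p.$$

Since $2e\,(b^2/2)^{1/16}<1$, a union bound over $S$ shows that $x$ is generic with probability $1-o(1)$.

Let $\lambda=1/100$, and let $O=\sqrt\lambda\,x+G$, with $G$ an independent standard Gaussian vector in $\mathbb R^p$. We compare the two laws of $(A,O)$.

Put $c^2=\lambda/(1+\lambda)$, and let $h_i$ be the orthonormal Hermite polynomials. Given $y$, the pairs $(a_j,O_j)$ are independent under $\mathbb Q_1$. By Mehler's formula, averaged over the sign, the likelihood ratio of one pair with respect to $\mathbb Q_0$ is

$$\ell_y(a,o)=\sum_{i\text{ even}}c^i\,h_i(a\cdot y)\,h_i\big(o/\sqrt{1+\lambda}\big).$$

Since $\mathbb E[h_i(a\cdot y)h_i(a\cdot y')]=(y\cdot y')^i$ for a standard Gaussian vector $a$,

$$\mathbb E_{\mathbb Q_0}[\ell_y\ell_{y'}]=\frac1{1-c^4(y\cdot y')^2}\le e^{2\lambda^2(y\cdot y')^2}.$$

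For independent $y$ and $y'$, the variable $y\cdot y'$ is sub-Gaussian with variance proxy $1/m$. The chi-square divergence between the two laws of $(A,O)$ thus satisfies

$$1+\chi^2\le\mathbb Ee^{2p\lambda^2(y\cdot y')^2}\le(1-4p\lambda^2/m)^{-1/2}\le1.002.$$

Their total variation distance is therefore less than $0.03$.

The matrix $A$ has the same law in both experiments, so this distance is the mean of the conditional distances given $A$. For $d\ge d_0(\rho)$, we can consequently fix an $A$ for which three conditional quantities have sum at most $1/4$:

- the total variation distance between the two laws of $O$;
- the $\mathbb Q_0$-probability that $x$ is not generic;
- the $\mathbb Q_1$-probability that $x$ is not planted.

This fixes $P_0$, independently of $\theta$. Let $\pi_0$ be the $\mathbb Q_0$-law of $x$ given $A$, conditioned on being generic. Let $\pi_1$ be its $\mathbb Q_1$-law given $A$, conditioned on being planted. By the triangle inequality, the resulting laws of $O$ are within total variation $1/4$.

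If $n\theta^2/p\le\lambda$, then $n$ presentations of the task $\mu_x$ can be simulated from $O$ without knowing $x$. Indeed, scaling $O$ and adding Gaussian noise produces $\sqrt{n\theta^2/p}\,x+G'$, with $G'$ standard Gaussian. This has the law of a sufficient statistic for $n$ samples from $\mathcal N(\mu_x,I_d)$, so those samples can be generated. Adding independent artifacts turns their noise into $P_0$. Hence

$$\text{for }n\le\frac p{100\,\theta^2},\text{ the laws of }n\text{ presentations under }\pi_0\text{ and }\pi_1\text{ are within total variation }\tfrac14.\tag{15}$$

### D.3 The bandit instance

Given $\Delta\le\rho/100$, choose $\theta\in(0,1]$ with $0.04\rho\,q(\theta)=\Delta$. This is possible because $q(\theta)\ge\theta/3$ on $[0,1]$, and the same inequality gives $\theta\le75\Delta/\rho$. Since $p\ge8d/9$, the integer

$$n=\big\lfloor\min\{N/2,\ 10^{-6}\rho^2d/\Delta^2\}\big\rfloor$$

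satisfies the condition in (15).

Put $r_0=\frac12\big(1+(1-0.69\rho)\,q(\theta)\big)$. By (14), generic shifts have rate at most $r_0$. By (13), planted shifts have rate at least $r_0+2\Delta$.

The rate is continuous in the shift, because the marginals of $P_0$ in unit directions have uniformly bounded densities. It equals $1/2$ at zero. We can therefore give task 1 a fixed shift with rate exactly $r_0+\Delta$.

Draw the other $K-1$ shifts independently using $\pi_0$. Task 1 is then best, and all gaps are at least $\Delta$.

Fix $k\ge2$. If its shift were drawn using $\pi_1$ instead, task $k$ would be best, again with all gaps at least $\Delta$. Reliability would give $\mathbb P(T_k\le n)\le1/4$. This event depends on task $k$ only through its first $n$ samples. By (15), its probability under the original draw is at most $1/2$.

Thus $\mathbb ET_k\ge(n+1)/2$ for every $k\ge2$. Summing over $k$, some realization of the shifts satisfies

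$$\mathbb E[N-T^*]\ge\frac{(K-1)(n+1)}2\ge\frac{K-1}2\min\Big\{\frac N2,\ 10^{-6}\,\frac{\rho^2d}{\Delta^2}\Big\}.\qquad∎$$
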